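\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Width-Independent $\Ot(1/T)$ Convergence by Alternation\\ for Games and Positive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

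\begin{abstract}
We show that alternating learning dynamics can converge at rate $\Ot(1/T)$ in zero-sum games with nonnegative payoffs even when the error is measured against the \emph{value} of the game, however large the payoffs are. This gives width-independent parallel algorithms with $\Ot(1/\eps)$ rounds for positive linear and semidefinite programs.

For $m\times n$ packing and covering linear programs, we obtain a $(1+\eps)$-approximation in $O(\log^2(mn/\eps)/\eps)$ rounds of matrix-vector multiplication. The previous best bound, in a line of work started by Luby and Nisan [STOC 1993], was $\Ot(1/\eps^2)$ [Mahoney, Rao, Wang, Zhang, ICALP 2016]. Our bound also holds for packing and covering semidefinite programs.

For mixed packing and covering linear programs of size $N$, we give an algorithm with $O(\log^4(mn/\eps)/\eps)$ rounds, improving on $\Ot(1/\eps^3)$. Its total work is $\Ot(N/\eps)$, which also improves the best sequential bound of $\Ot(N/\eps^2)$. The dependence on $\eps$ is optimal up to logarithms among algorithms that communicate only along the nonzero entries of the matrix.
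\end{abstract}

\tableofcontents

\section{Introduction}
We study two-player zero-sum games given by a nonnegative matrix $M\in\R_{\ge0}^{m\times n}$. The column player picks $x\in\Delta_n$, the row player picks $y\in\Delta_m$, and the column player pays $y^\top Mx$. The value of the game is $v=\min_x\max_y y^\top Mx$, and the quality of a pair of strategies is measured by
\[
  \operatorname{Gap}(x,y):=\max_{i}(Mx)_i-\min_j(M^\top y)_j. \tag{duality gap}
\]

\paragraph{Alternation and fast convergence in games.}
In \emph{alternating} learning dynamics, one player moves first in each round and the other updates after seeing that move. The benefit of this protocol has been studied through alternating regret~\cite{WTP22,CCK23,HLLZ25}. Tao and Zheng~\cite{TZ26}, and independently Zhang~\cite{Zha26}, proved that the minimax alternating regret over $d$ actions is $\Theta(\log d)$ for losses in $[-1,1]$. For the game above, their dynamics reach a gap of $O(\|M\|_{\max}\log(mn)/T)$ after $T$ rounds, where $\|M\|_{\max}$ is the largest entry. Smoothing, mirror prox and optimistic learning give bounds of the same form~\cite{Nes05,Nem04,RS13}.

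All these bounds are proportional to the largest payoff, even if no reasonable strategy ever incurs it. A better adversarial regret bound cannot remove this factor. With two actions, a single loss of size $K$ on the more likely action causes alternating regret at least $K/2$, while the other action loses nothing.

\paragraph{Width and positive programs.}
This factor matters in a central algorithmic use of learning dynamics. Reaching a gap of $\eps v$ is equivalent to finding $(1+O(\eps))$-approximate solutions to the linear programs
\[
  \max\{\one^\top x: Mx\le\one,\ x\ge0\},
  \qquad
  \min\{\one^\top y: M^\top y\ge\one,\ y\ge0\}. \tag{packing and covering}
\]
The ratio $\|M\|_{\max}/v$ is the \emph{width}~\cite{PST95}. It can be polynomial in the dimension even for fractional matching and set cover. An algorithm is \emph{width-independent} if its number of rounds is polynomial in $\log(mn)$ and $1/\eps$ alone. Luby and Nisan~\cite{LN93} gave the first one, with $\Ot(\eps^{-4})$ rounds. This was improved to $\Ot(\eps^{-3})$ by Allen-Zhu and Orecchia~\cite{AO15} and then to $\Ot(\eps^{-2})$~\cite{WMMR15,MRWZ16}.

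A more general problem is, given nonnegative matrices $P$ and $C$, to
\[
  \text{find } x\ge0 \text{ such that } Px\le\one \text{ and } Cx\ge\one. \tag{mixed packing and covering}
\]
Young~\cite{You01} solved it to accuracy $\eps$ in $\Ot(\eps^{-4})$ rounds, and Mahoney, Rao, Wang and Zhang~\cite{MRWZ16} in $\Ot(\eps^{-3})$ rounds. The best sequential width-independent running time is $\Ot(N/\eps^2)$ for an input of size $N$~\cite{You14}. To our knowledge, every earlier method with $\Ot(1/\eps)$ rounds, for either problem, pays a polynomial factor in the width or the dimension; see, e.g.,~\cite{BI06,BSW19}. This leaves the following question:
\begin{center}
\emph{can learning dynamics be width-independent and converge at rate $1/T$?}
\end{center}

\subsection{Our results}
We answer this question affirmatively, up to logarithmic factors, for both problems. Both algorithms are deterministic alternating dynamics with closed-form updates and no inner loop. We count exact arithmetic operations, including $\exp$ and $\log$, and we do not optimize constants. For a linear program with $m$ rows and $n$ columns, let $N$ be $m+n$ plus the number of nonzero entries. A round then takes $O(N)$ work and $O(\log N)$ parallel depth.

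\subsubsection{Packing, covering and zero-sum games}
We state the first result for semidefinite programs. Let $A_1,\ldots,A_n$ be nonzero positive semidefinite $m\times m$ matrices, write $\A(x):=\sum_jx_jA_j$, and let
\begin{equation}\label{eq:sdp}
\OPT:=\max\{\one^\top x:\A(x)\preceq I,\ x\ge0\}
=\min\{\tr Y:\ip{A_j}{Y}\ge1\ \forall j,\ Y\succeq0\}.
\end{equation}
Linear programs are the case of diagonal $A_j$.

\begin{theorem}[Packing and covering]\label{thm:pure}
For every $\eps\in(0,1/2]$, Algorithm~\ref{alg:pure} finds feasible solutions to both programs in~\eqref{eq:sdp}, with values in $(1\pm\eps)\OPT$, in $O(\log^2(mn/\eps)/\eps)$ rounds. A round applies $\A$ and its adjoint once each and computes $O(1)$ matrix exponentials and logarithms. If the $A_j$ are diagonal, so are all matrices in the algorithm.
\end{theorem}

For games, this replaces the largest payoff by the value in the zero-sum guarantee of~\cite{TZ26,Zha26}, at a logarithmic cost.

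\begin{corollary}[Convergence relative to the value]\label{cor:game}
There is an absolute constant $c$ with the following property. For every nonnegative $M$ with value $v>0$ and every $T\ge c\log^2(2mnT)$, the normalized averages $\hat x,\hat y$ of $T$ rounds of Algorithm~\ref{alg:pure} satisfy
\[
\operatorname{Gap}(\hat x,\hat y)=O\!\left(\frac{v\log^2(2mnT)}{T}\right).
\]
\end{corollary}

Each player is protected from large payoffs in a different way. The column player moves second, so it sees a large loss in time to avoid it. Its weights may fall abruptly, but they rise only slowly. The row player learns faster by a logarithmic factor and never lets a weight vanish. It therefore corrects a violated constraint before the violation exceeds a constant, and it never faces a large payoff.

\subsubsection{Mixed packing and covering}
\begin{theorem}[Mixed packing and covering]\label{thm:mixed}
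Let $P,C$ be nonnegative matrices with $n$ columns and $m$ rows in total, and let $\eps\in(0,1/2]$. In $O(\log^4(mn/\eps)/\eps)$ rounds, Algorithm~\ref{alg:mixed} finds one of the following:
\begin{itemize}
\item[1.] a point $x\ge0$ with $Px\le(1+\eps)\one$ and $Cx\ge(1-\eps)\one$;
\item[2.] vectors $y,z\ge0$ with $P^\top y\ge C^\top z$ and $\one^\top y<\one^\top z$, which certify infeasibility.
\end{itemize}
\end{theorem}

The theorem has a consequence for linear programs with arbitrary signs: the rate depends only on the width \emph{at a solution}. Write $A=A^+-A^-$ for the decomposition of a matrix into positive and negative parts.

\begin{corollary}[General linear inequalities]\label{cor:general}
Let $A\in\R^{m\times n}$, $b\in\R^m$, $\eps\in(0,1/2]$, and $r\in\R^m_{>0}$ with $|b_i|\le r_i$ be given. Suppose some $x^\star\ge0$ satisfies $Ax^\star\le b$ and $A^+x^\star\le r$. Then a point $x\ge0$ with $Ax\le b+\eps r$ can be found in $O(\log^4(mn/\eps)/\eps)$ rounds.
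\end{corollary}

Up to logarithms, this contains both the $1/\eps$ rate for bounded matrix games and Sherman's $1/\eps$ rate for box-constrained $\ell_\infty$ regression~\cite{She17}. In Section~\ref{sec:lower} we show that $\Omega(1/\eps)$ rounds are necessary, for both the pure and the mixed problem, when information travels only along nonzero entries.

\subsection{Further related works}
For pure packing and covering, $\Ot(N/\eps)$ \emph{sequential} time was known through randomized coordinate methods~\cite{AO19,WRM16}. Width-independent algorithms for~\eqref{eq:sdp} begin with~\cite{JY11}; bounds of $\Ot(\eps^{-3})$ and $\Ot(\eps^{-2})$ rounds are given in~\cite{ALO16} and~\cite{JLLPT20}, respectively. In learning in games, recent work obtains constant regret under simultaneous play~\cite{LFO26,ALM26}, logarithmic regret for unmodified alternating mirror descent~\cite{NK26}, and fast rates without knowledge of the payoff scale~\cite{TLI26}. These guarantees still grow with the size of the payoffs.

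Our starting point is the alternating protocol and the potential-function viewpoint of~\cite{TZ26}, but our updates are different and we use none of its theorems. Pairing an optimistic first mover~\cite{RS13} with a second mover who sees the current loss follows~\cite{CP16,WA18}. The floor on the row weights is the fixed-share device of~\cite{HW98}. In Section~\ref{sec:mixed}, the column player's regularizer is weighted by the opponent's strategy. This idea is due to Sherman~\cite{She17}. It was developed in~\cite{JT23} and applied to mixed packing and covering, with linear dependence on the width, in~\cite{BSW19}. We also use betting strategies in the spirit of~\cite{OP16} and time selection functions in the spirit of~\cite{BM07}. Our contribution is the set of mechanisms that keep the effective width bounded along the trajectory without losing the $1/T$ rate.

\section{Width-independent dynamics for packing and covering}\label{sec:pure}
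In this section we prove Theorem~\ref{thm:pure} and Corollary~\ref{cor:game}.

We write $\|\cdot\|$ for the spectral norm and $\ip XY=\tr(XY)$. For $a,b>0$, let $\kl(a,b):=a\log(a/b)-a+b$. Its second derivative in $a$ is $1/a$, so
\begin{equation}\label{eq:kl}
\kl(a,b)\ge\frac{(a-b)^2}{4b}\qquad\text{whenever }a\le2b.
\end{equation}
After multiplying all $A_j$ by a common factor, we assume $\min_j\|A_j\|=1$. Then $\OPT\ge1$, and every $x\ge0$ satisfies $x_j\le x_j\|A_j\|\le\|\A(x)\|$.

\subsection{The alternating algorithm}
Algorithm~\ref{alg:pure} plays the Lagrangian game $\one^\top x+\tr Y-\ip{Y}{\A(x)}$. Neither player normalizes its weights, so no estimate of $\OPT$ is needed.

\begin{algorithm}[H]
\caption{Alternating dynamics for packing and covering}\label{alg:pure}
\begin{algorithmic}[1]
\State Set $L=\lceil4\log(2mnT)\rceil$, $\eta=1/300$, $\alpha=\eta/L$, and $\delta=1/(mT)$.
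\State Set $x_{0,j}=1/(n\|A_j\|)$ and $U_0=\delta I$. Write $F_t:=\A(x_t)-I$.
\For{$t=1,\ldots,T$}
\State The row player plays $Y_t=\exp(\log U_{t-1}+\eta F_{t-1})$.
\State The column player sees $\ell_{t,j}=\ip{A_j}{Y_t}$ and plays $x_{t,j}=x_{t-1,j}\exp(\alpha(1-\ell_{t,j}))$.
\State The row player sees $F_t$ and sets $V_t=\exp(\log U_{t-1}+\eta F_t)$ and $U_t=V_t+\delta I$.
\EndFor
\State Return $\bar x=\frac1T\sum_{t=1}^Tx_t$ and $\bar Y=\frac1T\sum_{t=1}^TY_t$, rescaled to be feasible.
\end{algorithmic}
\end{algorithm}

Initially $\|\A(x_0)\|\le1$ and $\|x_0\|_1\le1$. Since $\ell_{t,j}\ge0$, we always have
\begin{equation}\label{eq:slowpure}
0<x_t\le e^\alpha x_{t-1}\le2x_{t-1}.
\end{equation}
We need three standard matrix inequalities. For positive definite $X,Y$, define $S(X\|Y):=\tr(X\log X-X\log Y-X+Y)$.

\begin{lemma}\label{lem:matrix}
Let $X,Y$ be positive definite.
\begin{itemize}
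\item[(a)] $\|X^{1/2}-Y^{1/2}\|_F^2\le S(X\|Y)$.
\item[(b)] If $Z$ is symmetric and $\|Z\|\le1$, then $S(X\|\exp(\log X+Z))\le\tr(XZ^2)$.
\item[(c)] If $x>0$ and $d\in\R^n$, then $\A(d)^2\preceq\|\A(x)\|\sum_j(d_j^2/x_j)A_j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $(a_k,u_k)$ and $(b_l,u'_l)$ be orthonormal eigenpairs of $X$ and $Y$. The two sides are the sums of $(\sqrt{a_k}-\sqrt{b_l})^2$ and of $\kl(a_k,b_l)$, both with weights $(u_k^\top u'_l)^2$. The inequality holds term by term, because $a\log(a/b)\ge2a(1-\sqrt{b/a})$.

(b) The Golden--Thompson inequality states that $\tr e^{G+Z}\le\tr(e^Ge^Z)$ for symmetric $G,Z$~\cite[Chapter IX]{Bha97}. So the left side is at most $\tr(X(e^Z-I-Z))$, and $e^Z-I-Z\preceq Z^2$.

(c) The block matrix $\sum_j\left(\begin{smallmatrix}x_j&d_j\\ d_j&d_j^2/x_j\end{smallmatrix}\right)\otimes A_j$ is positive semidefinite. Increase its upper left block to $\|\A(x)\|I$ and take the Schur complement.
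\end{proof}

\subsection{A potential proof of the $\Ot(1/T)$ rate}
Let $Z_t:=F_t-F_{t-1}=\A(x_t-x_{t-1})$. We track the prediction error $e_t$ of the row player and the movements $\sigma_t,\chi_t$ of the two players:
\[
e_t:=\tr(Y_tZ_t^2),\qquad
\sigma_t:=S(Y_t\|U_{t-1}),\qquad
\chi_{t,j}:=\frac{(x_{t,j}-x_{t-1,j})^2}{x_{t-1,j}},\qquad
\chi_t:=\sum_j\chi_{t,j}.
\]
If $\|\A(x_{t-1})\|\le6$, then $\|Z_t\|\le6$ by~\eqref{eq:slowpure}. Since $\log V_t=\log Y_t+\eta Z_t$, Lemma~\ref{lem:matrix}(b) then gives
\begin{equation}\label{eq:YV}
S(Y_t\|V_t)\le\eta^2e_t.
\end{equation}
The next lemma is where a standard analysis would pay the width. It assumes no bound on the losses $\ell_{t,j}$. A column with a huge loss has just lost most of its weight, and that movement pays for its error in the next round.

\begin{lemma}[Prediction error]\label{lem:error}
Let $t\le T$ and assume $\|\A(x_r)\|\le6$ for $0\le r<t$. Then
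\[
\sum_{r=1}^te_r\le\frac{72}{\alpha}\sum_{r=1}^t\chi_r+432\sum_{r=1}^t\sigma_r+432.
\]
\end{lemma}
\begin{proof}
Fix $2\le r\le t$ and a column $j$, and put $\theta:=\alpha\ell_{r-1,j}$. We claim that
\[
\theta\chi_{r,j}\le2\chi_{r,j}+\chi_{r-1,j}.
\]
This is clear if $\theta\le2$. If $\theta>2$, then $\theta e^{\alpha-\theta}<0.3$ and $(1-e^{\alpha-\theta})^2>0.7$. Since $\chi_{r,j}\le x_{r-1,j}$ by~\eqref{eq:slowpure}, we get
\[
\theta\chi_{r,j}\le\theta e^{\alpha-\theta}x_{r-2,j}\le(1-e^{\alpha-\theta})^2x_{r-2,j}=\chi_{r-1,j}.
\]
The claim and Lemma~\ref{lem:matrix}(c) give
\[
\tr(Y_{r-1}Z_r^2)\le6\sum_j\ell_{r-1,j}\chi_{r,j}\le\frac6\alpha(2\chi_r+\chi_{r-1}).
\]

Next we compare $Y_r$ with $Y_{r-1}$ along the chain $Y_r,U_{r-1},V_{r-1},Y_{r-1}$. We have $\|U_{r-1}^{1/2}-V_{r-1}^{1/2}\|_F^2\le m\delta$. Lemma~\ref{lem:matrix}(a) and~\eqref{eq:YV} bound the other two links, so
\[
\|Y_r^{1/2}-Y_{r-1}^{1/2}\|_F^2\le3(\sigma_r+m\delta+\eta^2e_{r-1}).
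\]
Since $e_r=\|Y_r^{1/2}Z_r\|_F^2$ and $\|Z_r\|\le6$,
\begin{align*}
e_r&\le2\tr(Y_{r-1}Z_r^2)+72\|Y_r^{1/2}-Y_{r-1}^{1/2}\|_F^2\\
&\le\frac{12}{\alpha}(2\chi_r+\chi_{r-1})+216(\sigma_r+m\delta+\eta^2e_{r-1}).
\end{align*}
For $r=1$ we have $Y_1\preceq\delta I$, hence $e_1\le36m\delta$. Summing over $r$ and using $tm\delta\le1$ and $216\eta^2\le1/2$ proves the lemma.
\end{proof}

\paragraph{Potential function.} Define
\[
\Phi_t:=\frac{\|x_t\|_1}{\alpha}+\frac{\tr U_t}{\eta}+\sum_{r=1}^t\bigl(\tr Y_r-\|x_r\|_1\bigr).
\]

\begin{theorem}[Bounded potential and bounded width]\label{thm:potential}
For every $1\le t\le T$,
\[
\Phi_t\le\frac2\alpha,\qquad
\eta\sum_{r=t'+1}^{t}F_r\preceq LI\quad(0\le t'<t),\qquad
\|\A(x_t)\|\le6.
\]
\end{theorem}
\begin{proof}
We use induction, so assume $\|\A(x_r)\|\le6$ for all $r<t$. For $1\le r\le t$, the updates give the identities
\begin{align*}
\frac{\|x_r\|_1-\|x_{r-1}\|_1}{\alpha}&=\|x_r\|_1-\ip{Y_r}{\A(x_r)}-\frac1\alpha\sum_j\kl(x_{r,j},x_{r-1,j}),\\
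\frac{\tr U_r-\tr U_{r-1}}{\eta}&=\ip{Y_r}{\A(x_r)}-\tr Y_r+\frac{S(Y_r\|V_r)-\sigma_r+m\delta}{\eta}.
\end{align*}
The bilinear terms cancel when we add them. By~\eqref{eq:kl} and~\eqref{eq:YV},
\[
\Phi_r-\Phi_{r-1}\le\eta e_r-\frac{\chi_r}{4\alpha}-\frac{\sigma_r}{\eta}+\frac{m\delta}{\eta}.
\]
Sum over $r$ and apply Lemma~\ref{lem:error}. As $72\eta\le1/4$ and $432\eta\le1/\eta$, we get $\Phi_t\le\Phi_0+2/\eta$. Since $\Phi_0\le1/\alpha+1/\eta$ and $L\ge3$, the first claim follows.

By~\eqref{eq:slowpure}, $\|x_r\|_1\le n\|\A(x_r)\|\le12n$ for $r\le t$. The first claim therefore gives
\[
\tr U_t\le2L+nT\le\delta e^L,
\]
where we used $e^{L/2}\ge L$ and $e^{L/2}\ge4(mnT)^2$. The matrices $U_r$ and $V_r$ commute, so $\log U_r\succeq\log V_r=\log U_{r-1}+\eta F_r$. Also $U_{t'}\succeq\delta I$. Hence $\eta\sum_{r=t'+1}^tF_r\preceq\log U_t-\log U_{t'}\preceq LI$, which is the second claim.

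For the third, let $k:=1/\alpha=300L$. If $t\le k$, then $x_t\le e\cdot x_0$ and $\|\A(x_t)\|\le e$. Otherwise $x_r\ge x_t/e$ for $t-k<r\le t$, and the second claim gives $\eta k(\A(x_t)/e-I)\preceq LI$. Since $\eta k=L$, we conclude that $\|\A(x_t)\|\le2e<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure} and Corollary~\ref{cor:game}]
Let $\eps_T:=300L^2/T$ and suppose $\eps_T\le1/4$. Theorem~\ref{thm:potential} at $t=T$ gives
\[
\A(\bar x)\preceq(1+\eps_T)I,\qquad \tr\bar Y\le\|\bar x\|_1+\eps_T.
\]
It also gives $x_{T,j}\le6/\|A_j\|=6n\,x_{0,j}$. Therefore, for every $j$,
\[
\ip{A_j}{\bar Y}=1-\frac{\log(x_{T,j}/x_{0,j})}{\alpha T}\ge1-\frac{\log(6n)}{\alpha T}\ge1-\eps_T.
\]
Thus $\bar x/(1+\eps_T)$ and $\bar Y/(1-\eps_T)$ are feasible, so $\|\bar x\|_1\le(1+\eps_T)\OPT$ and $\tr\bar Y\ge(1-\eps_T)\OPT$. Using $\OPT\ge1$, we obtain
\[
\|\bar x\|_1\ge(1-2\eps_T)\OPT,\qquad \tr\bar Y\le(1+2\eps_T)\OPT.
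\]
The two feasible solutions therefore have values in $(1\pm4\eps_T)\OPT$. Choosing $T$ with $\eps_T\le\eps/4$ proves the theorem.

For the corollary, let $A_j$ be the diagonal matrix formed from column $j$ of $M$, so that $\OPT=1/v$. Let $\hat x=\bar x/\|\bar x\|_1$, and let $\hat y$ be the diagonal of $\bar Y/\tr\bar Y$. Then
\[
\operatorname{Gap}(\hat x,\hat y)\le\left(\frac{1+\eps_T}{1-2\eps_T}-\frac{1-\eps_T}{1+2\eps_T}\right)v\le9\eps_Tv.\qedhere
\]
\end{proof}

\section{Width-independent dynamics for mixed packing and covering}\label{sec:mixed}
In this section we prove Theorem~\ref{thm:mixed} and Corollary~\ref{cor:general}. A column can now have both a huge packing cost and a huge covering benefit, so a fixed step size no longer makes it grow slowly. We let the row weights determine the step size of each column, and we charge the rows for the changes in step size that they cause.

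\paragraph{Parameters and normalization.} Set
\begin{gather*}
L=\lceil\log(mnT)\rceil,\qquad \delta=e^{-L},\qquad \rho=\frac1{2400L},\\
\gamma=\frac{15}{\rho},\qquad \Gamma=\gamma L,\qquad B=16\Gamma,\qquad \eta=\frac1{5400LB}.
\end{gather*}
We choose $T$ so that $T\ge5L/(\eta\eps)$. Since $1/\eta=\Theta(L^3)$, some $T=O(\log^4(mn/\eps)/\eps)$ works. In particular $T\ge1/\eta$, $L\ge8$, and $mn\delta\le1/T$.

If a column of $P$ is zero, its variable can be made large enough to satisfy every covering row in which it appears. We delete that variable and those rows. We rescale the other variables so that $\max_iP_{ij}=1$ for every $j$, and we work in the box $\X:=[\delta,1]^n$. Finally, we delete each covering row with $\delta\sum_jC_{ij}\ge1$, since it holds throughout $\X$. A certificate of infeasibility for the reduced system, padded with zeros, is one for the original system. The parameters need not be recomputed, since only upper bounds on the numbers of rows and columns are used.

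\paragraph{Violations and regularizers.} Let $M$ be the matrix obtained by stacking $P$ and $C$, and let $a_i(x):=(Mx)_i$. Define two functions on $[\delta,1]$:
\[
\varphi(\xi):=\gamma\xi(2L+\log\xi),\qquad \psi(\xi):=\gamma\xi(L-\log\xi).
\]
Both lie between $\Gamma\xi$ and $2\Gamma\xi$. Moreover $\varphi'\in[\Gamma,3\Gamma]$, $\psi'\in[0,2\Gamma]$, and $\varphi''=-\psi''=\gamma/\xi$. Each row has a violation $f_i$, a load $H_i$, and a regularizer $h_i$:
\[
\begin{array}{llll}
\text{packing row:}& f_i=a_i-1-1/T,\quad& H_i(x)=\sum_jP_{ij}\varphi(x_j),\quad& h_i=H_i;\\[3pt]
\text{covering row:}& f_i=1-a_i,& H_i(x)=\sum_jC_{ij}\psi(x_j),& h_i=-H_i.
\end{array}
\]
In both cases $\Gamma a_i\le H_i\le2\Gamma a_i$, and $h_i$ is convex with Bregman divergence
\[
D_i(x',x)=\gamma\sum_jM_{ij}\kl(x'_j,x_j).
\]
We write $f(x),h(x)$ for the vectors of these values over all rows. When discussing a single row, we drop its index and use the subscript for time:
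\[
a_t=a_i(x_t),\quad f_t=f_i(x_t),\quad H_t=H_i(x_t),\quad h_t=h_i(x_t),\quad D_t=D_i(x_t,x_{t-1}).
\]
We also define the correction $g_t:=h_{t-1}-h_t+D_t/2$.

\subsection{The alternating algorithm with guards and scales}
In round $t$ the rows announce positive weights $w_t=(y_t,z_t)$, where $y_t$ is the packing part and $z_t$ is the covering part. The column player then minimizes
\[
\Psi_t(x):=\sum_{r=1}^t\ip{w_r}{f(x)}+\ip{w_t}{h(x)}
\]
over $\X$. Put $p_t:=P^\top y_t>0$, $c_t:=C^\top z_t$, and $G_t:=\sum_{r=1}^t(p_r-c_r)$. The function $\Psi_t$ is separable and strictly convex, with
\begin{equation}\label{eq:derivative}
\partial_j\Psi_t(x)=G_{t,j}+p_{t,j}\varphi'(x_j)-c_{t,j}\psi'(x_j).
\end{equation}
This is affine in $\log x_j$ with slope $\gamma(p_{t,j}+c_{t,j})$. So $\log x_{t,j}$ is the root of a linear equation, clipped to $[-L,0]$.

The weight of a row is built from three parts. The \emph{main weight} $q_t$ is an optimistic exponential weight on the violations, adjusted by the corrections $g_t$. A packing row adds a \emph{guard} $v_t$, which grows geometrically when the row is overloaded. A covering row may be heavily oversatisfied at every solution, so its load cannot be capped. Instead, it multiplies its weight by a \emph{scale} $s_t\in(0,1]$, updated by
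\begin{equation}\label{eq:scale}
s_t=\begin{cases}
s_{t-1}/(1+\rho),& s_{t-1}H_{t-1}\ge4B,\\
\min\{1,e^{2/B}s_{t-1}\},& s_{t-1}H_{t-1}\le B/4,\\
s_{t-1},&\text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[H]
\caption{Alternating dynamics for mixed packing and covering}\label{alg:mixed}
\begin{algorithmic}[1]
\State Set $x_0=\delta\one$. Every row sets $R_0=0$, $s_0=1$, $q_0=\delta^2$. Packing rows set $v_0=v_1=1$.
\State For all $t\ge0$, a row's entry in $w_t$ is $q_t+v_t$ (packing) or $s_tq_t$ (covering).
\For{$t=1,\ldots,T$}
\State Packing rows set $s_t=1$. Covering rows set $s_t$ by~\eqref{eq:scale}.
\State Every row sets $q_t=\delta^2\exp\bigl(\eta(R_{t-1}+s_tf_{t-1})\bigr)$ and announces its weight.
\State The column player plays $x_t=\argmin_{x\in\X}\Psi_t(x)$.
\State Every row sets $R_t=R_{t-1}+s_tf_t+s_{t-1}g_t$.
\State Packing rows set $v_{t+1}=v_t+1+\bigl(v_tf_t+(v_t-v_{t-1})H_t\bigr)/B$.
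\State Let $\lambda_t=\sum_{r=1}^tw_r+2\Gamma(y_t,0)$. If $\min_{x\in\X}\ip{\lambda_t}{f(x)}>0$, halt and report infeasibility.
\EndFor
\State Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithmic}
\end{algorithm}

Each round, including the halting test, uses $O(1)$ products with $M$ and $M^\top$. The analysis maintains two invariants. We call round $t\ge1$ \emph{slow} if $x_t\le(1+\rho/3)x_{t-1}$. We call round $t\ge0$ \emph{bounded} if $s_tH_t\le5B$ for every row. By the normalization, $a_0\le1$ and $H_0\le2\Gamma=B/8$, so round $0$ is bounded.

\subsection{The potential and the column player}
\paragraph{Potential function.} The potential is $W_t:=\min_{x\in\X}\Psi_t(x)$. For a fixed row and a sequence of weights $\omega=(\omega_0,\omega_1,\ldots)$, define the \emph{income}
\[
I_t(\omega):=\sum_{r=1}^t\bigl[\omega_rf_r+(\omega_r-\omega_{r-1})h_r+\omega_{r-1}D_r\bigr].
\]
Income is linear in $\omega$, so the main weight and the guard can be analyzed separately.

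\begin{lemma}[The column player]\label{lem:column}
For every $t\ge1$:
\begin{itemize}
\item[(a)] $W_t$ is at least the sum, over all rows, of the income $I_t$ of the row's weights.
\item[(b)] If the algorithm does not halt in round $t$, then $W_t\le(B/4)\|y_t\|_1$.
\item[(c)] If $y_{t-1}-y_t\le y_t/\Gamma$ and $z_t-z_{t-1}\le z_t/\Gamma$, then round $t$ is slow.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Initially $p_{0,j}\ge1$ and $c_{0,j}\le m\delta\le1/2$. So $\Psi_0$ is nonnegative and nondecreasing in each coordinate. Hence $x_0$ minimizes it and $W_0\ge0$. For $r\ge1$, first-order optimality of $x_{r-1}$ gives
\[
\Psi_{r-1}(x_r)\ge W_{r-1}+\sum_iw_{r-1,i}D_i(x_r,x_{r-1}).
\]
Also $W_r=\Psi_{r-1}(x_r)+\ip{w_r}{f(x_r)}+\ip{w_r-w_{r-1}}{h(x_r)}$. Combine these and sum over $r$.

(b) Covering rows have $h_i\le0$, and packing rows have $h_i\le2\Gamma a_i\le2\Gamma f_i+4\Gamma$. Hence $\Psi_t(x)\le\ip{\lambda_t}{f(x)}+4\Gamma\|y_t\|_1$. Minimize over $x$.

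(c) Fix $j$ and let $\xi=x_{t-1,j}$. We may assume $\xi e^{4/\gamma}<1$, because $e^{4/\gamma}\le1+5/\gamma=1+\rho/3$. Then $\partial_j\Psi_{t-1}\ge0$ at $\xi$. By~\eqref{eq:derivative}, with the index $j$ suppressed, the derivative $\partial_j\Psi_t$ at $\xi$ is at least
\[
p_t-c_t+(p_t-p_{t-1})\varphi'(\xi)-(c_t-c_{t-1})\psi'(\xi)\ge-4(p_t+c_t).
\]
Here we used the hypothesis and $0\le\varphi',\psi'\le3\Gamma$. So $\partial_j\Psi_t\ge0$ at $\xi e^{4/\gamma}$, and $x_{t,j}\le\xi e^{4/\gamma}$.
\end{proof}

The hypothesis of (c) is one-sided. Packing weights may rise, and covering weights may fall, at any speed. This is what allows the guards and scales to react faster than the loads grow.

\begin{lemma}[Consequences of a slow round]\label{lem:slow}
Suppose round $t$ is slow. Fix a row $i$ and let $\mu_t:=3\Gamma\sum_jM_{ij}|x_{t,j}-x_{t-1,j}|$. Then:
\begin{itemize}
\item[(a)] Each of $2|f_t-f_{t-1}|$, $|H_t-H_{t-1}|$ and $|g_t|$ is at most $\mu_t$.
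\item[(b)] $\mu_t\le3H_{t-1}$ and $\mu_t^2\le36LH_{t-1}D_t$.
\item[(c)] $H_t\le(1+\rho)H_{t-1}$. Moreover, $g_t\ge-\rho H_{t-1}$ for a packing row and $g_t\le\rho H_{t-1}$ for a covering row.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d=x_t-x_{t-1}$. The definition of a Bregman divergence gives
\[
g_t=-\tfrac12(h_t-h_{t-1})-\tfrac12\ip{\nabla h_i(x_{t-1})}{d}.
\]
By the mean value theorem, $H_t-H_{t-1}$ has the form $\sum_jM_{ij}\theta_jd_j$ with $\theta_j\in[0,3\Gamma]$. So does $-g_t$ for a packing row, and so does $g_t$ for a covering row. Any such sum is at most $\mu_t$ in absolute value. It is also at most $\rho\Gamma a_{t-1}\le\rho H_{t-1}$, because $d\le(\rho/3)x_{t-1}$. Together with $|f_t-f_{t-1}|\le\mu_t/(3\Gamma)$, this proves (a) and (c).

For (b), the bound $|d_j|\le x_{t-1,j}$ gives $\mu_t\le3\Gamma a_{t-1}\le3H_{t-1}$. By Cauchy--Schwarz and~\eqref{eq:kl},
\[
\mu_t^2\le9\Gamma^2a_{t-1}\sum_jM_{ij}\frac{d_j^2}{x_{t-1,j}}\le9\Gamma H_{t-1}\cdot\frac{4D_t}{\gamma}=36LH_{t-1}D_t.\qedhere
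\]
\end{proof}

\subsection{The income of a row}
We now fix a row and treat the guard, the main weight and the scale in turn.

\begin{lemma}[The guard]\label{lem:guard}
For a packing row and every $1\le t\le T$:
\begin{itemize}
\item[(a)] $v_t>0$, $v_{t-1}-v_t\le v_t/(4\Gamma)$, and $v_t\le2v_{t+1}$.
\item[(b)] $I_t(v)\ge B(v_{t+1}-2T)$.
\item[(c)] If $H_t\ge2B$, then $v_{t+1}-v_t\ge\max\{1,2(v_t-v_{t-1})\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The first two claims in (a) hold at $t=1$. If they hold at $t$, then $(v_t-v_{t-1})H_t\ge-v_ta_t/2$. Since $f_t\ge a_t-2$,
\begin{equation}\label{eq:guard}
v_{t+1}-v_t\ge1+\frac{v_t(a_t/2-2)}{B}\ge-\frac{2v_t}{B}.
\end{equation}
Hence $v_{t+1}\ge v_t/2>0$ and $v_t-v_{t+1}\le4v_{t+1}/B=v_{t+1}/(4\Gamma)$. This proves (a).

For (b), drop the nonnegative terms $v_{r-1}D_r$ from the income. The update rule then gives $I_t(v)\ge B\sum_{r=1}^t(v_{r+1}-v_r-1)=B(v_{t+1}-1-t)$.

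For (c), $H_t\ge2B$ implies $a_t\ge16$, so~\eqref{eq:guard} gives $v_{t+1}-v_t\ge1$. If $v_t\ge v_{t-1}$, then $f_t\ge0$ and the update rule give $v_{t+1}-v_t\ge2(v_t-v_{t-1})$ as well.
\end{proof}

The next lemma shows that the main weight earns an income exponential in its score $R_t$, with no error term that accumulates over time. Define $u_t:=\delta^2e^{\eta R_t}$.

\begin{lemma}[The main weight]\label{lem:main}
Let $t\ge1$. Suppose rounds $1,\ldots,t-1$ are slow and rounds $0,\ldots,t-1$ are bounded. Then round $t$ is slow. Moreover, for every row, the weights $\omega_r:=s_rq_r$ satisfy
\[
q_t\le2u_t\qquad\text{and}\qquad I_t(\omega)\ge\frac{u_t}{2\eta}-\frac{3\delta^2}{\eta}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: round $t$ is slow.} We have $\log(q_1/q_0)=\eta s_1f_0$, and for $2\le r\le t$,
\[
\log\frac{q_r}{q_{r-1}}=\eta\bigl(s_{r-2}g_{r-1}+s_{r-1}f_{r-1}+s_rf_{r-1}-s_{r-1}f_{r-2}\bigr).
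\]
For $k<t$, we have $s_k|f_k|\le2+s_kH_k/\Gamma\le82$ and $s_{k+1}\le2s_k$. So the terms involving $f$ total at most $410\le240L=\rho B$ in absolute value. By Lemma~\ref{lem:slow}, the term involving $g$ is at most $15B$ in absolute value. It is at least $-5\rho B$ for a packing row and at most $5\rho B$ for a covering row. Since $6\eta\rho B=1/(60\Gamma)$, for $1\le r\le t$ we obtain $q_r\le2q_{r-1}$ and
\[
\log\frac{q_r}{q_{r-1}}\ge-\frac1{60\Gamma}\ \ \text{(packing)},\qquad
\log\frac{s_rq_r}{s_{r-1}q_{r-1}}\le\frac2B+\frac1{60\Gamma}\le\frac1\Gamma\ \ \text{(covering)}.
\]
With Lemma~\ref{lem:guard}(a), this verifies the hypothesis of Lemma~\ref{lem:column}(c).

\emph{Step 2: the income.} Summation by parts gives
\begin{equation}\label{eq:parts}
I_t(\omega)=\sum_{r=1}^t\bigl(\omega_rf_r+\omega_{r-1}g_r\bigr)+\frac12\sum_{r=1}^t\omega_{r-1}D_r+\omega_th_t-\omega_0h_0.
\end{equation}
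Put $\hat g_r:=g_r$ and $b_r:=s_{r-1}\mu_r$ for $1\le r\le t$, and $\hat g_{t+1}:=b_{t+1}:=0$. By Lemma~\ref{lem:slow}(b),
\begin{equation}\label{eq:b}
b_r\le15B,\qquad b_r^2\le180LB\,s_{r-1}D_r\qquad(1\le r\le t).
\end{equation}
Define $\hat u_r:=\delta^2\exp(\eta(R_r+s_r\hat g_{r+1}))$ for $0\le r\le t$, so that $\hat u_t=u_t$. For $1\le r\le t$,
\[
\log\frac{\hat u_r}{\hat u_{r-1}}=\eta s_r(f_r+\hat g_{r+1}),\qquad
\log\frac{\hat u_r}{q_r}=\eta\zeta_r,
\]
where $\zeta_r:=s_r(f_r-f_{r-1})+s_{r-1}g_r+s_r\hat g_{r+1}$. Lemma~\ref{lem:slow}(a) gives $|\zeta_r|\le2b_r+b_{r+1}\le45B$. Thus $\eta|\zeta_r|\le\log2$, and in particular $q_t\le2u_t$.

We have $\hat u_r\le q_r(1+\eta\zeta_r+\eta^2\zeta_r^2)$ and $\hat u_{r-1}\ge q_r(1+\log(\hat u_{r-1}/q_r))$. Subtracting gives
\begin{equation}\label{eq:onestep}
\frac{\hat u_r-\hat u_{r-1}}{\eta}\le\omega_r(f_r+\hat g_{r+1})+\eta q_r\zeta_r^2.
\end{equation}
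Using $\zeta_r^2\le6b_r^2+3b_{r+1}^2$, $q_r\le2q_{r-1}$ and~\eqref{eq:b},
\[
\eta\sum_{r=1}^tq_r\zeta_r^2\le15\eta\sum_{r=1}^tq_{r-1}b_r^2\le2700\eta LB\sum_{r=1}^t\omega_{r-1}D_r=\frac12\sum_{r=1}^t\omega_{r-1}D_r.
\]
Summing~\eqref{eq:onestep} and comparing with~\eqref{eq:parts}, we get
\[
I_t(\omega)\ge\frac{u_t-\hat u_0}{\eta}+\omega_th_t+\omega_0(g_1-h_0).
\]
It remains to bound the boundary terms. Since $s_tH_t\le e^{2/B}(1+\rho)\cdot5B\le6B$, we have $|\omega_th_t|\le12Bu_t\le u_t/(2\eta)$. Finally, $\hat u_0\le2\delta^2$ and $|\omega_0(g_1-h_0)|\le20B\delta^2\le\delta^2/\eta$.
\end{proof}

While the scale of a covering row is small, its score undercounts violations. We show that the credit earned when the scale fell pays for this in full.

\begin{lemma}[The score dominates the violation]\label{lem:score}
If rounds $1,\ldots,T$ are slow and bounded, then every row satisfies $R_T\ge\sum_{t=1}^Tf_t-5B$.
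\end{lemma}
\begin{proof}
For a packing row, $g_t\ge H_{t-1}-H_t$, so $R_T\ge\sum_tf_t-H_T\ge\sum_tf_t-5B$.

For a covering row, $g_t=H_t-H_{t-1}+D_t/2$. Therefore
\[
R_T=\sum_{t=1}^Tf_t+s_TH_T-H_0+\sum_{t=1}^TE_t,
\]
where
\[
E_t:=(s_t-1)f_t+(s_{t-1}-s_t)H_t+\tfrac12s_{t-1}D_t.
\]
We claim that $E_t\ge B\log(s_{t-1}/s_t)$. This gives $\sum_tE_t\ge B\log(1/s_T)\ge0$ and proves the lemma. Since $f_t=1-a_t\le1$, the first term of $E_t$ is at least $-1$. It is nonnegative if $s_t=1$ or $a_t\ge1$.

\emph{Case 1: $s_{t-1}H_{t-1}\le B/4$.} Let $\tau:=\log(s_t/s_{t-1})\in[0,2/B]$. By Lemma~\ref{lem:slow}(c), $s_tH_t\le B/2$. So the second term equals $-(1-e^{-\tau})s_tH_t\ge-\tau B/2$. Either $s_t=1$ or $\tau B/2=1$, so the first term is also at least $-\tau B/2$. Hence $E_t\ge-\tau B$.

\emph{Case 2: $s_{t-1}H_{t-1}>B/4$ and $H_t\ge H_{t-1}/2$.} Then $H_t>B/8=2\Gamma$, so $a_t\ge1$. All three terms are nonnegative, which suffices if $s_t=s_{t-1}$. Otherwise $s_t=s_{t-1}/(1+\rho)$ and $s_{t-1}H_t\ge2B$. The second term is then at least $2B\rho/(1+\rho)\ge B\log(1+\rho)$.

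\emph{Case 3: $s_{t-1}H_{t-1}>B/4$ and $H_t<H_{t-1}/2$.} Parts (a) and (b) of Lemma~\ref{lem:slow} give $D_t\ge H_{t-1}/(144L)$. So the third term is at least $B/(1152L)\ge2\rho B\ge1+\rho B$. The second term is nonnegative. Hence $E_t\ge\rho B\ge B\log(s_{t-1}/s_t)$.
\end{proof}

\subsection{Convergence bounds}
\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Suppose first that the algorithm halts, with $\lambda_t=(y,z)$. Take any $x\in[0,1]^n$ and raise its coordinates below $\delta$ to $\delta$. This increases $Px$ by at most $n\delta\le1/T$ in each row and does not decrease $Cx$. The halting test therefore implies
\[
y^\top(Px-\one)+z^\top(\one-Cx)>0\qquad\text{for all }x\in[0,1]^n.
\]
Minimizing over $x$ gives $\one^\top y+\sum_jd_j<\one^\top z$, where $d_j:=\max\{0,(C^\top z-P^\top y)_j\}$. For each $j$, add $d_j$ to one coordinate $y_i$ with $P_{ij}=1$. The result is the required certificate.

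Now suppose the algorithm never halts. We show by induction on $t$ that round $t$ is slow and bounded and that every row has $R_t\le3L/\eta$. Lemma~\ref{lem:main} shows that round $t$ is slow. Let $\mathcal P$ be the set of packing rows. Lemmas~\ref{lem:column}, \ref{lem:guard} and~\ref{lem:main} give
\[
\sum_i\left(\frac{u_{t,i}}{2\eta}-\frac{3\delta^2}{\eta}\right)+B\sum_{i\in\mathcal P}(v_{t+1,i}-2T)
\le W_t\le\frac B2\sum_{i\in\mathcal P}(u_{t,i}+v_{t+1,i}).
\]
Since $B/2\le1/(4\eta)$ and $1/\eta\le T$, this rearranges to
\[
\frac1{4\eta}\sum_iu_{t,i}+\frac B2\sum_{i\in\mathcal P}v_{t+1,i}\le3mBT.
\]
Thus $u_{t,i}\le mT\le e^L$ for every row, which means $R_t\le3L/\eta$. Also $v_{t+1,i}\le6mT\le6e^L$ for every packing row.

We next check that round $t$ is bounded. Consider a packing row, and let $k\ge0$ be the number of consecutive rounds ending at $t$ in which its load is at least $2B$. Since $H_0<2B$, we have $k\le t$ and $H_{t-k}<2B$. If $k\ge1$, Lemma~\ref{lem:guard}(c) gives $2^{k-1}\le v_{t+1}\le6e^L$, so $k\le2L$. By Lemma~\ref{lem:slow}(c),
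\[
H_t\le2B(1+\rho)^{2L}\le5B.
\]
Now consider a covering row. If $s_{t-1}H_{t-1}\ge4B$, then~\eqref{eq:scale} and Lemma~\ref{lem:slow}(c) give $s_tH_t\le s_{t-1}H_{t-1}\le5B$. Otherwise $s_tH_t\le e^{2/B}(1+\rho)\cdot4B\le5B$. This completes the induction.

Each $f_i$ is affine, so Lemma~\ref{lem:score} gives
\[
Tf_i(\bar x)\le\frac{3L}{\eta}+5B\le\frac{4L}{\eta}.
\]
Since $T\ge5L/(\eta\eps)$, we conclude that $P\bar x\le(1+\eps)\one$ and $C\bar x\ge(1-\eps)\one$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Introduce slack variables $\sigma\in\R^m_{\ge0}$ and consider the mixed system
\[
A^+x+\sigma\le2r,\qquad A^-x+\sigma\ge2r-b.
\]
Its right-hand sides are positive, and it is satisfied by $x^\star$ with $\sigma=2r-A^+x^\star$. Normalize the rows and apply Theorem~\ref{thm:mixed} with accuracy $\eps/5$. Subtracting the two approximate inequalities gives $Ax\le b+(\eps/5)(4r-b)\le b+\eps r$.
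\end{proof}

\section{A matching lower bound for local dynamics}\label{sec:lower}
Form the bipartite graph that joins a row to a column whenever their entry is nonzero. In a \emph{local} algorithm, each node initially knows its own entries and $m,n,\eps$. In each step it exchanges arbitrary messages with its neighbors, and at the end each column outputs its variable. This is the standard distributed model for these programs~\cite{KMW06}.

A round of either of our algorithms on a linear program takes two such steps. Algorithm~\ref{alg:pure} is local when $\min_j\max_iM_{ij}=1$, as in the instances below. Algorithm~\ref{alg:mixed} is local on feasible instances, where the halting test can be omitted. The following bound is the usual indistinguishability argument on a path, which we include for completeness.

\begin{theorem}[Linear dependence on $1/\eps$ is necessary]
Let $\eps\le1/12$. Any randomized local algorithm that finds a $(1-\eps)$-approximate packing solution with probability greater than $1/2$ needs at least $4\lfloor1/(12\eps)\rfloor$ steps. The same holds for solving a feasible mixed system to accuracy $\eps$.
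\end{theorem}
\begin{proof}
Let $k=\lfloor1/(12\eps)\rfloor$ and $n=4k+1$. For each problem we give two instances that differ only at the end variables. One forces $x_{2k+1}\ge3/4$ and the other forces $x_{2k+1}<1/2$. The middle column is at distance $4k$ from the ends, so in fewer steps its output has the same distribution on both instances.

For packing, impose $x_j+x_{j+1}\le1$ for $j<n$, together with $cx_1\le1$ and $cx_n\le1$. If $c=1$, the optimum is $2k+1$, and pairing consecutive variables gives $\one^\top x\le2k+x_{2k+1}$. Since $\eps(2k+1)\le1/4$, an approximate solution has $x_{2k+1}\ge3/4$. If $c=10$, the optimum is at least $2k$, and the other pairing gives $\one^\top x+x_{2k+1}\le2k+x_1+x_n\le2k+1/5$. An approximate solution then has $x_{2k+1}\le1/5+1/4$.

For the mixed problem, impose both $x_j+x_{j+1}\le1$ and $x_j+x_{j+1}\ge1$ for $j<n$. Add either $x_1\ge1$ or $10x_1\le1$. Both systems are feasible. Every approximate solution has $|x_{2k+1}-x_1|\le2k\eps\le1/6$, which gives the same separation.
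\end{proof}

This bound does not cover algorithms that use global linear algebra. For additive error in bounded games, such algorithms can use $o(1/\eps)$ matrix-vector products~\cite{KOS25}.

\section{Conclusion}
We gave alternating dynamics that are width-independent and converge at rate $\Ot(1/T)$. They solve packing and covering linear and semidefinite programs in $O(\log^2(mn/\eps)/\eps)$ rounds, and mixed packing and covering linear programs in $O(\log^4(mn/\eps)/\eps)$ rounds. We have not determined the optimal logarithmic factors. Our arguments also do not cover mixed systems with semidefinite constraints, or relative-error guarantees for coarse correlated equilibria in general-sum games.

\end{document}
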